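# A Sharp Stability Inequality for Diffusion Adaptive Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the normalized diffusion least mean square (DLMS) algorithm with step sizes in $(0,1]$ on a fixed, possibly directed and unbalanced network whose weight matrix is stochastic and primitive. For arbitrary adapted regressors, we prove that the squared homogeneous error, multiplied by $e^{\kappa\Lambda}$, has bounded expectation. Here $\Lambda$ is the accumulated conditional joint excitation, and $\kappa$ is an explicit function of the weights, the largest step size and the length of the excitation window. If the step sizes are equal and the parameter has dimension at least two, then $\kappa$ is the best possible constant, for every such network and every window length. For symmetric weights with absolute spectral gap $\gamma$, step size $\mu$ and windows of length one, $\kappa=\min\{\mu(2-\mu),\,2\mu\gamma/(\mu+\gamma-\mu\gamma)\}$. The inequality implies the stability theorem of Chen, Liu and Guo.

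## 1. INTRODUCTION

In a diffusion adaptive filter, each sensor averages the estimates of its neighbors and corrects the average with its own measurement [2], [3]. The network can then track a parameter that no sensor could identify alone. Its tracking ability depends on how fast a product of random matrices tends to zero, and the factors of this product are in general dependent and non-stationary.

Building on the single-sensor theory of Guo [4], Chen, Liu and Guo [1] proved that the product is $L_2$-exponentially stable for symmetric weights under a one-step joint excitation condition; see also [5]. Xie and Guo allowed the excitation to accumulate over a window and obtained $L_p$-stability, for both diffusion [6] and consensus [7] strategies. Later work treats random graphs and delays [8], least squares with forgetting [9], and compressed communication [10]. These papers give stability conditions, often with explicit rates. To our knowledge, none determines how much decay a given amount of excitation guarantees.

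Sharp rates are known in neighboring problems. Chitour, Mason and Prandi [11] found the order of the worst decay rate of a single deterministic gradient flow in fixed dimension. Yu and Diakonikolas [12] gave tight bounds for the cyclic Kaczmarz method. Tian, Chai and Xu [13] computed exact worst-case rates of gradient tracking for fixed strongly convex costs. These results do not cover a network whose regressors are random, time-varying and only jointly exciting.

This paper answers the question for DLMS. The results have two main features.

(i) We prove an inequality that converts excitation into decay at an explicit rate $\kappa$. It holds for all adapted regressors, with no lower bound on the excitation, and for every primitive stochastic weight matrix.

(ii) For equal step sizes and parameter dimension at least two, we show that no larger rate is possible. The constant is the smaller of two terms, one due to the window and one due to the network. For reversible networks the second term is an elementary function of the spectral gap. For directed networks it is not determined by the eigenvalues.

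Several of the tools are classical: storage functions [14], passivity arguments in adaptation [15], and exponential rescaling to certify a rate, as in [16]. The triangular relation between successive residuals also appears in the analysis of Kaczmarz's method [12]. What is new is a combination of these tools that loses nothing in the exponent, together with the matching regressors.

Section 2 states the algorithm and the results, and Section 3 proves them. Section 4 evaluates the constant on two networks, and Section 5 concludes.

We write $(\cdot)'$ for the transpose and $|\cdot|$ for the Euclidean norm and its induced matrix norm. The vector of ones is $\mathbf 1$. A matrix is *stochastic* if it is nonnegative with unit row sums, and *primitive* if one of its powers has only positive entries.

## 2. DLMS & MAIN RESULTS

Each sensor $i=1,\dots,N$ observes
$$y_k^i=(\varphi_k^i)'\theta_k+v_k^i,\qquad k\ge1,$$
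where $\theta_k,\varphi_k^i\in\mathbb R^M$. Throughout, the regressors $\varphi_k^i$ are adapted to a filtration $\{\mathcal F_k,k\ge0\}$. Given weights $A=(a_{ij})$ and step sizes $\mu_i\in(0,1]$, the DLMS algorithm is
$$\vartheta_k^i=\sum_{j}a_{ij}\hat\theta_k^j,\qquad 
\hat\theta_{k+1}^i=\vartheta_k^i+\mu_i\frac{\varphi_k^i}{1+|\varphi_k^i|^2}\big(y_k^i-(\varphi_k^i)'\vartheta_k^i\big).\tag{1}$$

**Condition 2.1.** The matrix $A$ is stochastic and primitive.

This holds on every strongly connected directed graph with a self-loop. Let $\pi$ be the positive probability vector with $\pi'A=\pi'$. We call $A$ *reversible* if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. Symmetric weights are reversible, with $\pi_i=1/N$.

For stacked vectors $x=\mathrm{col}(x^1,\dots,x^N)$ we use
$$\langle x,y\rangle=\sum_i\pi_i(x^i)'y^i,\qquad \|x\|^2=\langle x,x\rangle .$$
The same notation is used on $\mathbb R^N$, for the Hermitian extension to $\mathbb C^N$, and for induced operator norms. We put $\|\cdot\|_{L_p}=(E\|\cdot\|^p)^{1/p}$ and write $A$ also for $A\otimes I_M$. Jensen's inequality gives $\|A\|\le1$.

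Set
$$\mu=\max_i\mu_i,\qquad s=1-\mu,\qquad G_k^i=\frac{\mu_i}{\mu}\,\frac{\varphi_k^i(\varphi_k^i)'}{1+|\varphi_k^i|^2},\qquad G_k=\mathrm{diag}(G_k^1,\dots,G_k^N).$$
The stacked error $\widetilde\Theta_k$, with components $\hat\theta_k^i-\theta_k$, satisfies
$$\widetilde\Theta_{k+1}=B_k\widetilde\Theta_k+d_k,\qquad B_k=(I-\mu G_k)A,\tag{2}$$
where $d_k^i=\mu_i\varphi_k^iv_k^i/(1+|\varphi_k^i|^2)-(\theta_{k+1}-\theta_k)$. Let $\Phi(k,t)=B_k\cdots B_{t+1}$ and $\Phi(t,t)=I$. Then $\|\Phi(k,t)\|\le1$.

**Definition 2.1** ([4]). The sequence $\{B_k\}$ is *$L_p$-exponentially stable* if there are $C>0$ and $\rho\in(0,1)$ such that $\|\Phi(k,t)\|_{L_p}\le C\rho^{k-t}$ for all $k\ge t\ge0$.

Fix a window length $h\ge1$. The joint excitation in window $j\ge0$ and the accumulated excitation are
$$\lambda_j=\lambda_{\min}\Big\{E\Big[\frac1h\sum_{k=jh+1}^{(j+1)h}\sum_{i=1}^N\pi_iG_k^i\,\Big|\,\mathcal F_{jh}\Big]\Big\},\qquad \Lambda_{j,l}=h\sum_{r=j}^{l-1}\lambda_r.\tag{3}$$
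Since $\mathrm{tr}\,G_k^i<1$, we have $0\le\lambda_j<1$ almost surely.

**Condition 2.2.** There are $K>0$ and $\rho\in(0,1)$ such that $E\exp(-\sum_{r=j}^{l-1}\lambda_r)\le K\rho^{l-j}$ for all $l\ge j\ge0$.

**Definition 2.2.** Let $L$ be the $h\times h$ matrix with ones strictly below the diagonal and zeros elsewhere, and let $Z=\{f\in\mathbb C^N:\pi'f=0\}$. Define
$$\kappa_1=\frac{\mu(2-\mu)}{|I_h+\mu L|^2},\qquad 
\kappa_2=\min_{|z|=1,\ 0\ne f\in Z}\frac{2\mu\,\mathrm{Re}\langle (zI-A)f,(zI-sA)f\rangle}{\|(zI-sA)f\|^2},\tag{4}$$
with $\kappa_2=\infty$ if $N=1$. Put $\kappa=\min\{\kappa_1,\kappa_2\}$.

**Proposition 2.1.** Under Condition 2.1, $0<\kappa\le1/h$ and
$$1+\tfrac12\mu(h-1)\le|I_h+\mu L|\le1+\mu(h-1).\tag{5}$$
If $N\ge2$, $A$ is reversible, and $1-\gamma$ is the largest modulus of an eigenvalue of $A$ on $Z$, then
$$\kappa_2=\frac{2\mu\gamma}{\mu+\gamma-\mu\gamma},\tag{6}$$
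and the minimum in (4) is attained with $z=\pm1$ and a real $f$.

**Theorem 2.1.** Suppose that Condition 2.1 holds.

(i) For all adapted regressors, all integers $0\le t\le jh\le lh<k$, and every square integrable $\mathcal F_t$-measurable vector $x$,
$$E\Big[e^{\kappa\Lambda_{j,l}}\,\|\Phi(k,t)x\|^2\Big]\le\frac4{\mu^2}\,E\|x\|^2.\tag{7}$$

(ii) If Condition 2.2 also holds, then $\{B_k\}$ is $L_p$-exponentially stable for every $1\le p<\infty$.

For $\delta>0$, let $\chi(\delta)$ be the worst mean square decay exponent at excitation level $\delta$. That is, $\chi(\delta)$ is the infimum of
$$\liminf_{k\to\infty}-\frac1k\log E\|\Phi(k,0)\|^2$$
over all filtrations and adapted regressors such that $\lambda_j\ge\delta$ almost surely for all $j$.

**Theorem 2.2.** Suppose that Condition 2.1 holds, $M\ge2$, and $\mu_i=\mu$ for all $i$.

(i) For every $\kappa'>\kappa$ there are a deterministic $x$ and bounded adapted regressors such that
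$$e^{\kappa'\Lambda_{0,l}}\,E\|\Phi(lh+1,0)x\|^2\to\infty\qquad(l\to\infty).$$
Their $\lambda_j$ are deterministic, periodic and not all zero, so Condition 2.2 holds. Thus $\kappa$ cannot be increased in (7), whatever constant replaces $4/\mu^2$.

(ii) If $A$ is reversible, or if $\kappa_1\le\kappa_2$, then
$$\kappa\delta\le\chi(\delta)\le\kappa\delta+O(\delta^{3/2})\qquad(\delta\to0).$$

**Remark 2.1.** The excitation conditions of [1] (where $h=1$) and [6] have the form $E\prod_{r=j}^{l-1}(1-a_r)\le K\rho^{l-j}$. Here $a_r$ is defined as in (3), but with the weight $1/(N(h+1))$ on each matrix $\varphi\varphi'/(1+|\varphi|^2)$. Since $a_r\le h/(h+1)$, we have $1-a_r\ge e^{-(h+1)a_r}$. Also $\lambda_r\ge c(h+1)a_r$ with $c=(N/h)\min_i(\pi_i\mu_i/\mu)\in(0,1]$. By Jensen's inequality these conditions imply Condition 2.2. In particular, Theorem 2.1 contains Theorem 2.1 of [1].

**Remark 2.2.** For symmetric weights, $N\ge2$ and $h=1$, as in [1],
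$$\kappa=\min\Big\{\mu(2-\mu),\ \frac{2\mu\gamma}{\mu+\gamma-\mu\gamma}\Big\}.$$
For reversible weights and any $h$, (5) and (6) show that $1/\kappa$ is within absolute constant factors of $1/\mu+1/\gamma+\mu h^2$. Neither $N$ nor $M$ enters separately.

When the excitation is bounded below, (7) gives a tracking bound that is linear in the size of the disturbance.

**Corollary 2.1.** Suppose that Condition 2.1 holds and $\lambda_j\ge\delta>0$ almost surely for all $j$. Let $\widetilde\Theta_1$ be square integrable and $\mathcal F_0$-measurable, and let $d_k$ be $\mathcal F_k$-measurable. Then
$$\limsup_{k\to\infty}\|\widetilde\Theta_k\|_{L_2}\le\Big(1+2h+\frac{2+2\log(2/\mu)}{\kappa\delta}\Big)\sup_k\|d_k\|_{L_2}.$$

## 3. PROOFS OF THE MAIN RESULTS

**Proof of Proposition 2.1.** The lower bound in (5) is the Rayleigh quotient at $\mathbf 1$. The upper bound holds because all row and column sums of $L$ are at most $h-1$. By the inequality of arithmetic and geometric means,
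$$|I_h+\mu L|^2\ge\big((1-\mu/2)+\mu h/2\big)^2\ge h\mu(2-\mu).$$
Hence $0<\kappa_1\le1/h$.

Let $N\ge2$. Since $\|(zI-sA)f\|\ge\mu\|f\|$, the minimum in (4) exists by compactness. Expanding both sides shows that
$$2\,\mathrm{Re}\langle (zI-A)f,(zI-sA)f\rangle=(2-\mu)\|(zI-A)f\|^2+\mu(\|f\|^2-\|Af\|^2).$$
A primitive stochastic matrix has no eigenvalue of modulus one on $Z$, so $\kappa_2>0$.

If $A$ is reversible, it is self-adjoint and has norm $a=1-\gamma$ on $Z$. With $g=(zI-sA)f$, the quotient in (4) equals
$$2\mu\Big(1-\mu\frac{\mathrm{Re}\langle Af,g\rangle}{\|g\|^2}\Big)\ge2\mu\Big(1-\frac{\mu a}{1-sa}\Big)=\frac{2\mu\gamma}{\mu+\gamma-\mu\gamma}.$$
Here we used $\|Af\|\le a\|f\|$ and $\|g\|\ge(1-sa)\|f\|$. Equality holds for a real eigenvector with eigenvalue $\pm a$ and $z=\pm1$. □

The proof of Theorem 2.1 uses five lemmas. The first three construct a Lyapunov function that does not depend on the regressors. The last two turn its dissipation inequality into a contraction.

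Put $\eta=1-\kappa/(2\mu)$. Since $0<\kappa\le\mu(2-\mu)$, we have $\mu/2\le\eta<1$. For $x\in\mathbb R^{MN}$, let $\bar x=\sum_i\pi_ix^i$, identified with $\mathbf 1\otimes\bar x$, and let $\tilde x=x-\bar x$. This decomposition is orthogonal. The matrix $A$ fixes $\bar x$ and preserves the subspace $H_0=\{x:\bar x=0\}$.

For $u,v\in H_0$ define
$$w(u,v)=\langle Au,n\rangle-\eta\|n\|^2,\qquad\text{where } n=(v-sAu)/\mu .$$

**Lemma 3.1.** Every finitely supported sequence $\{u_t,t\in\mathbb Z\}$ in $H_0$ satisfies $\sum_tw(u_t,u_{t+1})\le0$.

**Proof.** We may assume $N\ge2$, since otherwise $H_0=\{0\}$. Let $n_t=(u_{t+1}-sAu_t)/\mu$. For $|z|=1$ put $\hat u=\sum_tu_tz^{-t}$ and $\hat n=\sum_tn_tz^{-t}$. Then
$$\mu\hat n=(zI-sA)\hat u,\qquad \mu(\hat n-A\hat u)=(zI-A)\hat u.$$
Applying (4) to each of the $M$ coordinates of $\hat u$ gives $2\mu\,\mathrm{Re}\langle\hat n-A\hat u,\hat n\rangle\ge\kappa\|\hat n\|^2$. Equivalently, $\mathrm{Re}\langle A\hat u,\hat n\rangle\le\eta\|\hat n\|^2$. Integrate over the unit circle and use Parseval's identity. □

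Following [14], define the available storage
$$R(u)=\sup\sum_{t\ge0}w(u_t,u_{t+1}),$$
where the supremum is over finitely supported sequences in $H_0$ with $u_0=u$. The Lyapunov function is
$$U(x)=|\bar x|^2+2\mu R(\tilde x).$$

**Lemma 3.2.** The function $R$ is finite and Borel measurable. It satisfies $R(cu)=c^2R(u)$ for real $c$, and
$$R(u)-R(v)\ge w(u,v),\qquad u,v\in H_0.\tag{8}$$
Moreover,
$$\frac\mu2\|Ax\|^2\le U(x)\le\frac2\mu\|x\|^2.\tag{9}$$

**Proof.** Extend an admissible sequence by zero to $t<0$. Lemma 3.1 then gives
$$R(u)\le-w(0,u)=\eta\|u\|^2/\mu^2.$$
Next take $u_t=(sA)^tu$ for $t\le T$ and $u_t=0$ afterwards. The sum reduces to $w(u_T,0)$, which tends to zero as $T\to\infty$. Thus $R\ge0$.

As a supremum of continuous functions of $u$, the function $R$ is lower semicontinuous. Homogeneity follows by scaling the sequences. Prefixing $u$ to the sequences that start at $v$ proves (8).

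Finally, choose $v$ in (8) so that $n=Au/(2\eta)$. This gives $R(u)\ge\|Au\|^2/(4\eta)$. The two bounds on $R$ imply (9), because $\eta\le1$ and $\mu\le1$. □

The next lemma concerns arbitrary sequences, so it can later be applied to a rescaled trajectory.

**Lemma 3.3.** Let $x_0,\dots,x_h\in\mathbb R^{MN}$. Put $y_t=Ax_t$, $n_t=(x_{t+1}-sy_t)/\mu$ and $\xi=\bar x_0$. Then
$$U(x_0)-U(x_h)\ge\sum_{t=0}^{h-1}\Big(\kappa\|\xi-n_t\|^2+2\mu\langle y_t-n_t,n_t\rangle\Big).\tag{10}$$

**Proof.** Let $e_t=\bar x_t-\bar n_t=\bar y_t-\bar n_t$. Then $\bar x_{t+1}=\bar x_t-\mu e_t$, and therefore
$$|\bar x_t|^2-|\bar x_{t+1}|^2=\mu(2-\mu)|e_t|^2+2\mu e_t'\bar n_t.\tag{11}$$
Also $\xi-\bar n_t=e_t+\mu\sum_{r<t}e_r$. The definition of $\kappa_1$ gives
$$\mu(2-\mu)\sum_{t=0}^{h-1}|e_t|^2\ge\kappa\sum_{t=0}^{h-1}|\xi-\bar n_t|^2.\tag{12}$$
For the components in $H_0$, (8) and $2\mu\eta=2\mu-\kappa$ give
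$$2\mu\big(R(\tilde x_t)-R(\tilde x_{t+1})\big)\ge\kappa\|\tilde n_t\|^2+2\mu\langle\tilde y_t-\tilde n_t,\tilde n_t\rangle.\tag{13}$$
Sum (11) and (13) over $t$, apply (12), and recombine the orthogonal components. □

**Lemma 3.4.** Let $\lambda\in[0,1)$, $\sigma=1-\kappa\lambda/2$ and $b=\mu+\eta s\in(0,1]$. For $g\in[0,1]$ put
$$q=q(g)=\frac1\mu\Big(\frac{1-\mu g}{\sigma}-s\Big).$$
Then, for all real $\xi$ and $y$,
$$\kappa(\xi-qy)^2+2\mu q(1-q)y^2\ge\frac{\kappa(g-\lambda)}{1-b\lambda}\,\xi^2.\tag{14}$$

**Proof.** We have $\sigma=1-\mu(1-\eta)\lambda$ and $1-b=s(1-\eta)$. Substitution gives
$$\sigma q=1-g+(1-b)\lambda\ge0,\qquad \sigma(1-\eta q)=(1-\eta)(1-b\lambda)+\eta g.$$
The left side of (14) equals $\kappa\xi^2-2\kappa q\xi y+2\mu q(1-\eta q)y^2$. Drop the nonnegative term $\eta g$ in the second identity and use $2\mu(1-\eta)=\kappa$. The left side is then at least
$$\kappa\Big[\xi^2+q\Big(\frac{1-b\lambda}{\sigma}y^2-2\xi y\Big)\Big]\ge\kappa\xi^2\Big[1-\frac{\sigma q}{1-b\lambda}\Big]=\frac{\kappa(g-\lambda)}{1-b\lambda}\,\xi^2.\qquad\square$$

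**Lemma 3.5.** If $x$ is square integrable and $\mathcal F_{jh}$-measurable, then
$$E\big[U(\Phi((j+1)h,jh)x)\mid\mathcal F_{jh}\big]\le(1-\kappa\lambda_j/2)^{2h}\,U(x).\tag{15}$$

**Proof.** Use the notation of Lemma 3.4 with $\lambda=\lambda_j$. Then $\sigma$ is $\mathcal F_{jh}$-measurable and lies in $[1/2,1]$. Apply Lemma 3.3 pathwise to
$$x_t=\sigma^{-t}\Phi(jh+t,jh)x,\qquad 0\le t\le h.$$
For this sequence, $n_t^i=q(G_{jh+t+1}^i)y_t^i$. In an orthonormal eigenbasis of $G_{jh+t+1}^i$, the contribution of sensor $i$ to the $t$-th term of (10) is $\pi_i$ times a sum of expressions of the form (14). By Lemma 3.4 and the homogeneity of $U$,
$$(1-b\lambda_j)\Big[U(x)-\sigma^{-2h}U(\Phi((j+1)h,jh)x)\Big]\ge\kappa\,\bar x'\Big(\sum_{k=jh+1}^{(j+1)h}\sum_i\pi_iG_k^i-h\lambda_jI_M\Big)\bar x.$$
All terms are integrable by (9). By (3), the right side has nonnegative conditional expectation given $\mathcal F_{jh}$. Since $1-b\lambda_j$ is positive and $\mathcal F_{jh}$-measurable, (15) follows. □

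**Proof of Theorem 2.1.** (i) Let $x_k=\Phi(k,t)x$. Since $(1-\kappa\lambda/2)^{2h}\le e^{-\kappa h\lambda}$, Lemma 3.5 shows that $e^{\kappa\Lambda_{j,l}}U(x_{lh})$, $l\ge j$, is a supermartingale with respect to $\{\mathcal F_{lh}\}$. By (9), for $k>lh$,
$$\|x_k\|^2\le\|Ax_{lh}\|^2\le\frac2\mu U(x_{lh}),\qquad U(x_{jh})\le\frac2\mu\|x\|^2.$$
This proves (7).

(ii) Suppose that $k-t\ge2h$, and take $j=\lceil t/h\rceil$ and $l=\lfloor(k-1)/h\rfloor$. Then
$$t\le jh\le lh<k,\qquad (l-j)h\ge k-t-2h.\tag{16}$$
For a deterministic unit vector $x$, the Cauchy–Schwarz inequality and (7) give
$$E\|\Phi(k,t)x\|\le\frac2\mu\big(Ee^{-\kappa\Lambda_{j,l}}\big)^{1/2}\le\frac2\mu(K\rho^{l-j})^{\kappa h/2}.$$
The last step uses Jensen's inequality and $\kappa h\le1$. Summing over an orthonormal basis bounds $E\|\Phi(k,t)\|$. Since $\|\Phi(k,t)\|^p\le\|\Phi(k,t)\|\le1$, the result follows for all $p\ge1$ and all $k\ge t$. □

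**Proof of Theorem 2.2.** Fix $\kappa'>\kappa$. For small $\varepsilon>0$ we construct bounded regressors, taken with their natural filtration, and a deterministic $x\ne0$. There will be a multiple $P$ of $h$ and constants $c>0$ and $Q<\kappa'$, all independent of $\varepsilon$, such that the $\lambda_j$ are deterministic with period $P/h$ and
$$\Lambda_{0,P/h}=c\varepsilon^2+O(\varepsilon^4),\qquad 
E\|\Phi(mP,0)x\|^2\ge\big(1-Qc\varepsilon^2+O(\varepsilon^3)\big)^m\|x\|^2.\tag{17}$$
The remainder will not depend on $m$.

This suffices for (i). Indeed, for small fixed $\varepsilon$, the quantity $e^{\kappa'\Lambda_{0,mP/h}}E\|\Phi(mP,0)x\|^2$ then grows geometrically in $m$. Intermediate times are covered because $\|\Phi(k,0)x\|$ is nonincreasing in $k$ and $\lambda_j\le1$.

*Case 1: $\kappa=\kappa_1$.* Choose $0\ne e\in\mathbb R^h$ such that $g=(I_h+\mu L)e$ satisfies $|g|=|I_h+\mu L|\,|e|$. Give all sensors the same nonzero initial vector and the same regressors. They then share a state $p_k\in\mathbb R^M$, which is never zero because $I-\mu G_k^i$ is invertible.

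At time $jh$, put $a=p_{jh}/|p_{jh}|$. Conditionally on the past, draw $\zeta$ uniformly from the unit sphere of $a^\perp$. Set
$$\varphi_{jh+t}^i=\varepsilon^{-1}\psi_t,\qquad \psi_t=\zeta+\varepsilon g_ta,\qquad 1\le t\le h.$$
Then $G_{jh+t}^i=\tau_t\psi_t\psi_t'$, where $\tau_t=(1+\varepsilon^2+\varepsilon^2g_t^2)^{-1}$.

The vector $\zeta$ has conditional mean zero and conditional covariance $(I-aa')/(M-1)$. Hence the matrix in (3) has the eigenvalue $\varepsilon^2h^{-1}\sum_t\tau_tg_t^2$ along $a$, and the eigenvalue $\sum_t\tau_t/(h(M-1))$ on $a^\perp$. For small $\varepsilon$, therefore, $\lambda_j$ is a deterministic constant and
$$h\lambda_j=\varepsilon^2|g|^2+O(\varepsilon^4).$$

During the window, $p_{jh+t}/|p_{jh}|$ has deterministic coordinates in the orthonormal pair $(a,\zeta)$. Using $g_t=e_t+\mu\sum_{r<t}e_r$, induction on $t$ gives
$$\frac{\psi_t'p_{jh+t-1}}{|p_{jh}|}=\varepsilon e_t+O(\varepsilon^2),\qquad 
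\frac{p_{jh+t}}{|p_{jh}|}=a-\varepsilon\mu\Big(\sum_{r\le t}e_r\Big)\zeta+O(\varepsilon^2).$$
Step $t$ reduces the squared norm by $\mu\tau_t(2-\mu\tau_t|\psi_t|^2)(\psi_t'p_{jh+t-1})^2$. Consequently
$$\frac{|p_{(j+1)h}|^2}{|p_{jh}|^2}=1-\mu(2-\mu)|e|^2\varepsilon^2+O(\varepsilon^3),$$
and this ratio is the same deterministic number for every $j$. Thus (17) holds with $P=h$, $c=|g|^2$ and $Q=\kappa_1$.

*Case 2: $\kappa=\kappa_2<\kappa_1$.* By continuity, there are a root of unity $z$ and a nonzero $f\in Z$ for which the quotient in (4) is less than $\kappa'$. Let $P$ be a multiple of $h$ with $z^P=1$. The sequences $u_t=z^tf$ and $n_t=(u_{t+1}-sAu_t)/\mu$ satisfy
$$2\mu\sum_{t=0}^{P-1}\mathrm{Re}\langle n_t-Au_t,n_t\rangle<\kappa'\sum_{t=0}^{P-1}\|n_t\|^2.$$
Each side is the sum of its values on the real and imaginary parts of $\{u_t\}$, so one of these parts satisfies the same strict inequality. Replace $\{u_t\}$ by that part. We obtain real $P$-periodic sequences with $\pi'u_t=\pi'n_t=0$ and
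$$c:=\sum_{t=0}^{P-1}\|n_t\|^2>0,\qquad Q:=\frac{2\mu}{c}\sum_{t=0}^{P-1}\langle n_t-Au_t,n_t\rangle<\kappa'.$$

Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis. Let $\zeta_t$ be independent and uniform on $\{\pm\mathbf e_3,\dots,\pm\mathbf e_M\}$, with $\zeta_t=0$ if $M=2$. Fix $D$ with $D^2>(M-2)\max_t\|n_t\|^2$, and set
$$\varphi_{t+1}^i=\varepsilon^{-1}\psi_t^i,\qquad \psi_t^i=\mathbf e_2-\varepsilon n_t^i\mathbf e_1+D\varepsilon\zeta_t.$$
Then $G_{t+1}^i=\tau_t^i\psi_t^i(\psi_t^i)'$, where $\tau_t^i=(\varepsilon^2+|\psi_t^i|^2)^{-1}=1+O(\varepsilon^2)$ is deterministic. The matrices $G_k$ are independent over time. Each $EG_k^i$ is block diagonal with respect to the first two coordinates and the remaining ones.

We first compute the excitation. Put $\nu_j=h^{-1}\sum_{t=jh}^{(j+1)h-1}\|n_t\|^2$. Since $\pi'n_t=0$, the first block of the matrix in (3) is
$$\begin{pmatrix}\nu_j\varepsilon^2+O(\varepsilon^4)&O(\varepsilon^3)\\ O(\varepsilon^3)&1+O(\varepsilon^2)\end{pmatrix}.$$
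If $M>2$, the other block is $\big(D^2\varepsilon^2/(M-2)+O(\varepsilon^4)\big)I$. By the choice of $D$, we get $\lambda_j=\nu_j\varepsilon^2+O(\varepsilon^4)$. This proves the first part of (17).

We next compute the decay. By independence, $E\Phi(k,0)=EB_k\cdots EB_1$. Restrict this mean recursion to the first two coordinates at all sensors, denoted by $\alpha_t,\beta_t\in\mathbb R^N$. With $r_t^i=(A\beta_t)^i-\varepsilon n_t^i(A\alpha_t)^i$, it reads
$$\alpha_{t+1}^i=(A\alpha_t)^i+\mu\varepsilon\tau_t^in_t^ir_t^i,\qquad 
\beta_{t+1}^i=(A\beta_t)^i-\mu\tau_t^ir_t^i.\tag{18}$$
Its transition matrix over one period is real analytic in $\varepsilon$. At $\varepsilon=0$ it equals $\mathrm{diag}(A^P,s^PA^P)$, for which $1$ is an algebraically simple eigenvalue. For small $\varepsilon$ it therefore has a real analytic eigenvalue $\varrho(\varepsilon)=1+O(\varepsilon)$, with a real analytic eigenvector $(\alpha_0,\beta_0)=(\mathbf 1,0)+O(\varepsilon)$. Normalize it by $\pi'\alpha_0=1$.

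Along the solution of (18) that starts at this eigenvector, we have $\alpha_t=\mathbf 1+O(\varepsilon)$ and $\beta_t=\varepsilon\dot\beta_t+O(\varepsilon^2)$ for $0\le t\le P$, where
$$\dot\beta_{t+1}=sA\dot\beta_t+\mu n_t,\qquad \dot\beta_P=\dot\beta_0.$$
Since $\|sA\|<1$, this periodic problem has a unique solution, so $\dot\beta_t=u_t$. Hence $r_t=\varepsilon(Au_t-n_t)+O(\varepsilon^2)$. Multiply the first equation of (18) by $\pi_i$ and sum over $i$ and $t$ to obtain
$$\varrho=\pi'\alpha_P=1-\mu\varepsilon^2\sum_{t=0}^{P-1}\langle n_t-Au_t,n_t\rangle+O(\varepsilon^3)=1-\tfrac12Qc\varepsilon^2+O(\varepsilon^3).$$
Take $x^i=\alpha_0^i\mathbf e_1+\beta_0^i\mathbf e_2$. Jensen's inequality gives
$$E\|\Phi(mP,0)x\|^2\ge\|E\Phi(mP,0)x\|^2=\varrho^{2m}\|x\|^2.$$
This proves (17), and hence (i).

For (ii), summing (7) over an orthonormal basis gives $\chi(\delta)\ge\kappa\delta$. For the upper bound, note that Case 1 gives
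$$Q=\kappa,\qquad \lambda_j=(c/P)\varepsilon^2+O(\varepsilon^4)\quad\text{for all }j.$$
The same holds in Case 2 when $A$ is reversible: use the real minimizer with $z=\pm1$ from Proposition 2.1, for which $\|n_t\|$ is constant. Now choose $\varepsilon^2=(P/c)\delta(1+C\delta)$ with a sufficiently large constant $C$. For small $\delta$ we have $\lambda_j\ge\delta$ for all $j$, and (17) gives $\chi(\delta)\le\kappa\delta+O(\delta^{3/2})$. □

**Proof of Corollary 2.1.** By (7), (16) and $\|\Phi(k,t)\|\le1$, every square integrable $\mathcal F_t$-measurable $x$ satisfies
$$\|\Phi(k,t)x\|_{L_2}\le F(k-t)\|x\|_{L_2},\qquad F(r)=\min\Big\{1,\frac2\mu e^{-\kappa\delta(r-2h)/2}\Big\}.$$
By (2), $\widetilde\Theta_{k+1}=\Phi(k,0)\widetilde\Theta_1+\sum_{t=1}^k\Phi(k,t)d_t$. The claim follows from Minkowski's inequality and
$$\sum_{r\ge0}F(r)\le1+\int_0^\infty F(r)\,dr=1+2h+\frac{2+2\log(2/\mu)}{\kappa\delta}.\qquad\square$$

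## 4. EXAMPLES

**Example 4.1.** The network simulated in [1] has weights
$$A=\begin{pmatrix}2/3&1/3&0\\1/3&1/2&1/6\\0&1/6&5/6\end{pmatrix}.$$
Its eigenvalues are $1$ and $(3\pm\sqrt3)/6$, so $1/\gamma=3+\sqrt3$. With all step sizes equal to $1/2$, (6) gives $\kappa_2=2/(4+\sqrt3)\approx0.349$.

The window constant is $\kappa_1=3/4$ for $h=1$ and $\kappa_1=6/(9+\sqrt{17})\approx0.457$ for $h=2$. For $h\ge3$, (5) gives $\kappa_1\le1/3$. Thus the network determines $\kappa$ when $h\le2$, and the window determines it when $h\ge3$.

**Example 4.2.** Take $\mu_i=1$, $h=1$ and $N=2^m$ with $m\ge2$. Label the sensors by $\{-1,1\}^m$ and use the de Bruijn weights
$$(Af)(b_1,\dots,b_m)=\tfrac12\sum_{c=\pm1}f(b_2,\dots,b_m,c).$$
Then $A^m=\mathbf 1\mathbf 1'/N$, so $A$ has the same eigenvalues as complete averaging, for which $\kappa=1$.

The functions $f_S=\prod_{r\in S}b_r$, with $\emptyset\ne S\subset\{1,\dots,m\}$, form an orthonormal basis of $Z$. We have $Af_S=f_{S+1}$ if $m\notin S$, and $Af_S=0$ otherwise. Hence $A$ acts on $Z$ as an orthogonal sum of nilpotent shifts, the longest of which has length $m$.

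For $\mu=1$, the quotient in (4) is $2-2\,\mathrm{Re}\langle Af,zf\rangle/\|f\|^2$. A shift of length $r$ is unitarily equivalent to each of its unimodular multiples, and its symmetric part has largest eigenvalue $\cos(\pi/(r+1))$, where $\pi$ now denotes the usual constant. Therefore
$$\kappa=\kappa_2=2-2\cos\frac{\pi}{m+1}\sim\frac{\pi^2}{(\log_2N)^2}.$$
So two networks with identical eigenvalues can have optimal constants that differ by an arbitrarily large factor.

## 5. CONCLUDING REMARKS

For a fixed primitive network, inequality (7) bounds the decay of the DLMS error in terms of the accumulated joint excitation, for arbitrary adapted regressors. Its exponent constant is optimal when the step sizes are equal and $M\ge2$. We do not claim that the prefactor $4/\mu^2$ is optimal.

Several questions are not settled here. What is the best constant for unequal step sizes, for moments of order greater than two, or for switching networks? Does Theorem 2.2(ii) extend to all non-reversible networks, where the regressors constructed above may have an excitation level that varies from window to window?
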